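# Bandwidth-Constrained Distributed Estimation: The Weighted Cramér–Rao Limit by Completing a Square

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the Ribeiro–Giannakis lower bound on the weighted Cramér–Rao bound for estimating a location parameter from one fixed-threshold bit per sensor. We obtain both the bound and its equality condition by completing a square, in place of the original variational argument. The proof covers every nonzero weight with integrable square root, and independent noise with any common density whose one-bit Fisher information is integrable, including the Gaussian. It also gives the exact excess of each design over the bound. The algebra is familiar from importance sampling. For Gaussian noise with a Gaussian or uniform weight, we further show that no design attains the bound, although it becomes tight as the width of the weight grows relative to the noise.**

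***Index Terms*—Cramér–Rao bound, parameter estimation, quantization, wireless sensor networks.**

## I. Introduction

Nodes in a wireless sensor network can often afford to report only a few bits about what they measure. In the extreme case, each node compares its measurement with a preassigned threshold and reports the outcome. Such a bit is informative mainly when the threshold lies near the unknown parameter, so the designer must spread the thresholds over the parameter values of interest.

Estimation from these bits has been studied for known [10] and unknown [6] noise distributions. Quantizer design has been addressed under minimax [3] and Bayesian [14] criteria, and local asymptotic minimax bounds were derived in [4]. Recent work treats unknown variance [5] and queries more general than thresholds [7]. For fixed thresholds, Ribeiro and Giannakis [12, Th. 1] bounded from below the Cramér–Rao lower bound (CRLB) integrated against a weight function, and characterized equality. They observe that the integral of the Fisher information does not depend on the design, relax the design problem to a constrained variational problem, and treat the latter with a Lagrange multiplier. We know of no other published proof.

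We keep their observation and remove the optimization. After fixing the model (Section II), we show that *the weighted CRLB equals the claimed bound plus the integral of a square*, which proves both assertions at once (Section III). The device itself is not new. It is the identity for the variance of an importance sampling estimate [2], [9, Ch. 9], and a continuous counterpart of Neyman's allocation [8], which Stuart derived from the Cauchy–Schwarz inequality [13]. Our contribution is to apply it to this theorem.

We then ask how closely the bound can be approached in Gaussian noise (Section IV). For the two weights considered in [12], we find that *the bound is never attained, but is asymptotically tight for wide weights*. The proof of the main theorem does not use these complements. Section V concludes the paper.

## II. Problem Statement

Sensor $n$ observes

$$x(n)=\theta+w(n),\qquad n=0,\ldots,N-1, \tag{1}$$

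where the $w(n)$ are independent, with probability density function (pdf) $p$ and complementary distribution function $F(u):=\Pr\{w(n)>u\}$. A fraction $\rho_k$ of the sensors report the bit $\mathbf 1\{x(n)>\tau_k\}$. As in [12, eq. (20)], a *design* $(\boldsymbol\tau,\boldsymbol\rho)$ is any family of real thresholds $\tau_k$ and frequencies $\rho_k\ge0$, $k\in\mathbf Z$, with $\sum_k\rho_k=1$. Integrals without limits are over the real line.

A bit with threshold $\tau_k$ is Bernoulli with parameter $F(\tau_k-\theta)$. Its Fisher information is $g(\tau_k-\theta)$, where

$$g(u):=\frac{p^2(u)}{F(u)[1-F(u)]} \tag{2}$$

and $g(u):=0$ if $F(u)\in\{0,1\}$. The CRLB is therefore $1/[NS(\theta)]$, with

$$S(\theta):=\sum_k\rho_k\,g(\tau_k-\theta). \tag{3}$$

Given a measurable weight $W\ge0$, the quantity to be bounded is the weighted CRLB

$$\mathcal B_W(\boldsymbol\tau,\boldsymbol\rho):=\frac1N\int\frac{W(\theta)}{S(\theta)}\,d\theta, \tag{4}$$

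which may be infinite. We use the conventions $0/0=0$ and $a/0=\infty$ for $a>0$.

The bound involves two constants,

$$\mathcal A:=\int W^{1/2}(\theta)\,d\theta,\qquad \mathcal I:=\int g(u)\,du>0. \tag{5}$$

For $\mathcal N(0,\sigma^2)$ noise, $\mathcal I$ is finite. Indeed, $g$ is even, and for $u\ge0$ the inequalities $F(u)\ge\sigma p(u+\sigma)$ and $1-F(u)\ge1/2$ give $g(u)\le(2e/\sigma)\,p(u-\sigma)$.

## III. Lower Bound on the Weighted CRLB

The following is [12, Th. 1], stated for general noise as indicated in the conclusions of that paper.

*Theorem 1:* Assume that $0<\mathcal A<\infty$ and $\mathcal I<\infty$, and let $\mathcal K:=\mathcal I/\mathcal A$. Every design satisfies

$$\mathcal B_W(\boldsymbol\tau,\boldsymbol\rho)\ \ge\ \mathcal B_{\min}:=\frac{\mathcal A^2}{N\mathcal I}, \tag{6}$$

with equality if and only if $S=\mathcal K W^{1/2}$ almost everywhere (a.e.).

*Proof:* Integrating the nonnegative series (3) term by term gives $\int S=\sum_k\rho_k\,\mathcal I=\mathcal I$. Completing the square,

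$$\frac WS=\frac{2W^{1/2}}{\mathcal K}-\frac{S}{\mathcal K^2}+\frac{\left(W^{1/2}-S/\mathcal K\right)^2}{S}. \tag{7}$$

The first two terms on the right have the finite integrals $2\mathcal A^2/\mathcal I$ and $-\mathcal A^2/\mathcal I$. Hence

$$\mathcal B_W(\boldsymbol\tau,\boldsymbol\rho)=\mathcal B_{\min}+\frac1N\int\frac{\left(W^{1/2}-S/\mathcal K\right)^2}{S}\,d\theta. \tag{8}$$

The last integral is nonnegative, and it is zero if and only if $S=\mathcal KW^{1/2}$ a.e. □

*Remark 1:* No degenerate case needs a separate argument. Where $S=0$, which cannot happen for Gaussian noise, both sides of (7) are $0$ if $W=0$ and $\infty$ otherwise. The set where $S=\infty$ is null because $\int S<\infty$, and (8) remains valid when $\mathcal B_W=\infty$. The hypotheses $\mathcal A>0$ and $\mathcal I<\infty$ are implicit in [12], since $\mathcal K$ is otherwise undefined and (6) reduces to $\mathcal B_W\ge0$. The qualifier "a.e." is necessary because (4) ignores null sets.

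*Remark 2:* Equation (7) replaces the relaxed problem, the first variation and the multiplier of [12, App. B]. It also supplies what that argument leaves implicit. A vanishing first variation identifies a stationary point, and a further convexity argument is needed for global minimality and uniqueness. Moreover, where $W$ vanishes, as a uniform weight does, the minimizer lies on the boundary $S=0$ and the stationarity equation does not apply.

*Remark 3:* One can also obtain (6) from the Cauchy–Schwarz inequality for $(W/S)^{1/2}$ and $S^{1/2}$, whose usual proof expands the same square. That route invokes the inequality, then its equality case, and then identifies the proportionality constant. Identity (8) does all three together without quoting an inequality. The saving over that route is modest, and the two rest on the same idea.

Identity (8) also bears on threshold design. In [12, eq. (27)], thresholds are selected by minimizing the $L_2$ distance between $S$ and $\mathcal KW^{1/2}$, as a surrogate for (4). By (8), the surrogate becomes exact once the squared error is weighted by $1/S$.

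## IV. Approaching the Bound: Gaussian Noise

In this section the noise is $\mathcal N(0,\sigma^2)$, so $g$ is even, continuous and positive.

### A. An Upper Bound

The variational lemma of [12] is used there a second time, to derive an upper bound on $\mathcal B_W$. It can be avoided in that derivation too.

*Proposition 1:* Let the noise be $\mathcal N(0,\sigma^2)$ and let $\mathcal A>0$. Suppose that

$$W^{1/2}(\theta)\le\sum_kc_k\,p(\tau_k-\theta)\quad\text{a.e.}, \tag{9}$$

where $c_k\ge0$ and $C:=\sum_kc_k<\infty$. Then the frequencies $\rho_k=c_k/C$ give

$$\mathcal B_W(\boldsymbol\tau,\boldsymbol\rho)\le\frac{\sqrt{2\pi}\,\sigma}{4N}\,\mathcal AC. \tag{10}$$

*Proof:* See Appendix A.

If (9) is an equality, integration gives $C=\mathcal A$, and (10) with $\tau_k=k\sigma$ is the bound of [12, Th. 2]. That theorem defines the $c_k$ by a best fit, but its proof takes the fit to be exact [12, eq. (74)]. We recover it under that same assumption.

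### B. Gaussian and Uniform Weights

Two weights are singled out in [12]. For a Gaussian pdf of variance $\sigma_\theta^2$, and for the indicator of an interval of length $L$, Theorem 1 gives respectively

$$\mathcal B_{\min}=\frac{2\sqrt{2\pi}\,\sigma_\theta}{N\mathcal I}\qquad\text{and}\qquad\mathcal B_{\min}=\frac{L^2}{N\mathcal I}. \tag{11}$$

Whether some design reaches these values is not decided in [12]. The next result answers this question.

*Proposition 2:* Let the noise be $\mathcal N(0,\sigma^2)$, and let $W$ be either of these weights.

a) Every design has $\mathcal B_W(\boldsymbol\tau,\boldsymbol\rho)>\mathcal B_{\min}$.

b) The ratio $\inf_{(\boldsymbol\tau,\boldsymbol\rho)}\mathcal B_W(\boldsymbol\tau,\boldsymbol\rho)/\mathcal B_{\min}$ tends to $1$ as $\sigma_\theta/\sigma\to\infty$ or $L/\sigma\to\infty$, respectively.

*Proof:* See Appendix B.

Thus (6) cannot be improved by a constant factor, even within either family of weights.

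## V. Concluding Remarks

With one fixed-threshold bit per sensor, every design has the same total Fisher information. Once this fact from [12] is in hand, a single completed square yields the lower bound on the weighted CRLB, its equality condition and the exact excess of any design. The proof uses the design only through $\int S=\mathcal I$, so it applies unchanged when the sum in (3) is replaced by an average over any distribution of thresholds, as in [4]. Like the original theorem, it concerns the CRLB and makes no claim about biased estimators, adaptive thresholds or general one-bit quantizers.

## Appendix A
## Proof of Proposition 1

We first derive [12, eq. (12)] by the classical comparison of a square with a disc (cf. [11]). For independent $w_0,w_1\sim\mathcal N(0,\sigma^2)$,

$$\begin{aligned}4F(u)[1-F(u)]&=1-[1-2F(u)]^2=\Pr\{\max(|w_0|,|w_1|)>|u|\}\\&\le\Pr\{w_0^2+w_1^2>u^2\}=e^{-u^2/(2\sigma^2)}.\end{aligned} \tag{12}$$

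Hence $g(u)\ge4p(0)p(u)$. Integrating (9) shows that $C\ge\mathcal A>0$, so the frequencies are well defined. By (3) and (9), $S\ge4p(0)W^{1/2}/C$ a.e., and therefore $W/S\le CW^{1/2}/[4p(0)]$ a.e. Integrating and using $p(0)=1/(\sqrt{2\pi}\sigma)$ gives (10). □

## Appendix B
## Proof of Proposition 2

*1) Part a):* Since $S>0$ everywhere, the equality condition of Theorem 1 fails outside the support of a uniform weight.

For the Gaussian weight we use Cramér's theorem [1]: if the sum of two independent real random variables is Gaussian, then each is Gaussian or constant. Let $T$ have distribution $\sum_k\rho_k\delta_{\tau_k}$, and let $U$ be independent of $T$ with pdf $g/\mathcal I$. By (3), $T-U$ has pdf $S/\mathcal I$.

If equality held in (6), this pdf would be $W^{1/2}/\mathcal A$, which is Gaussian. Then $U$ would be Gaussian. Since $g$ is even and continuous, we would have $g(u)/p(u)=ae^{bu^2}$ for some $a>0$ and real $b$. However, l'Hôpital's rule gives $F(u)\sim\sigma^2p(u)/u$ as $u\to\infty$. Thus $g(u)/p(u)\sim u/\sigma^2$, a contradiction.

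*2) Part b):* Given a pdf $r$ and a spacing $\tau>0$, consider the design

$$\tau_k=k\tau,\qquad\rho_k=\int_{k\tau}^{(k+1)\tau}r(t)\,dt. \tag{13}$$

Let $g_\tau(u):=\min_{|v|\le\tau}g(u+v)$. This function is even and positive, and it increases to $g$ as $\tau\downarrow0$. For $t\in[k\tau,(k+1)\tau]$ we have $g(\tau_k-\theta)\ge g_\tau(t-\theta)$, so

$$S(\theta)\ge\int r(\theta+u)\,g_\tau(u)\,du. \tag{14}$$

For the Gaussian weight, take $r=W^{1/2}/\mathcal A$, a Gaussian pdf of variance $2\sigma_\theta^2$. Then

$$\frac{r(\theta+u)+r(\theta-u)}2\ge\sqrt{r(\theta+u)\,r(\theta-u)}=r(\theta)\,e^{-u^2/(4\sigma_\theta^2)}. \tag{15}$$

Because $g_\tau$ is even, (14) and (15) give $S(\theta)\ge r(\theta)\int g_\tau(u)e^{-u^2/(4\sigma_\theta^2)}du$. Substituting this and $W=\mathcal A^2r^2$ in (4), and letting $\tau\downarrow0$, we obtain

$$1\le\frac{\inf\mathcal B_W}{\mathcal B_{\min}}\le\frac{\mathcal I}{\int g(u)\,e^{-u^2/(4\sigma_\theta^2)}\,du}. \tag{16}$$

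For the uniform weight, extend its interval by $M:=\sqrt{L\sigma}$ at each end, and take $r$ uniform on the extended interval. For $\theta$ in the original interval, (14) gives $S(\theta)\ge(L+2M)^{-1}\int_{-M}^Mg_\tau(u)\,du$. Substituting in (4) and letting $\tau\downarrow0$,

$$1\le\frac{\inf\mathcal B_W}{\mathcal B_{\min}}\le\left(1+\frac{2M}L\right)\frac{\mathcal I}{\int_{-M}^Mg(u)\,du}. \tag{17}$$

The substitution $u=\sigma v$ shows that the right-hand sides of (16) and (17) depend only on $\sigma_\theta/\sigma$ and $L/\sigma$, respectively. By monotone convergence of the integrals, both tend to $1$ as these ratios grow. □
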